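# A Conditioning Barrier for Lifted $\ell_1$ Splitting Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahimi, Kang and Lou proved that ADMM converges for the unconstrained lifted $\ell_1$ model and left the constrained model open. We show that the constrained case is governed by the Stewart–Todd condition number $\chi$ of the sensing matrix, and we determine how far this dependence can be reduced. For their convex quadratic lifting function, consider any consistent fixed-parameter scheme built from re-weighting, shrinkage and projection. Either it repels a strict local minimizer of a problem with condition number at most $\chi$, or it needs $\Omega(\chi\log(1/\delta))$ projections to escape from a small distance $\delta$ of a local maximizer of a well-conditioned problem. An anchored ADMM with penalty $O(L\chi)$ converges for all separable lifts with $L$-Lipschitz weights, and it attains this escape rate up to a constant. Plain ADMM is quadratically worse. For every matrix with $\chi\ge2$, its worst-case penalty threshold lies in $[L\chi^2,L(\chi^2+1)]$, and it equals $L\chi^2$ if weights and signal are updated jointly. Throughout, the lifting parameter is fixed, and convergence means vanishing residuals and stationary limit points.

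## 1. Introduction

Sparse recovery seeks a solution of an under-determined system $Ax=b$ with few nonzero entries. The convex $\ell_1$ norm is the standard surrogate for sparsity, but concave penalties such as SCAD, MCP, log-sum and transformed $\ell_1$ often perform better. Rahimi, Kang and Lou [1] unified these penalties in the lifted $\ell_1$ (LL1) model
$$\min_{x,\ u\in U}\ \langle u,|x|\rangle+\alpha g(u)\quad\text{s.t.}\quad Ax=b.\tag{1.1}$$
Let $\Pi$ be the projection onto $\{x:Ax=b\}$. Their alternating direction method of multipliers (ADMM) with penalty $\rho$ is
$$\begin{aligned}
u^k&\in\arg\min_{u\in U}\ \langle u,|x^{k-1}|\rangle+\alpha g(u),&
x^k&=\operatorname{shrink}(y^{k-1}-v^{k-1}/\rho,\ u^k/\rho),\\
y^k&=\Pi(x^k+v^{k-1}/\rho),& v^k&=v^{k-1}+\rho(x^k-y^k).
\end{aligned}\tag{1.2}$$

When the constraint is replaced by $\frac\gamma2\|Ax-b\|^2$, they prove convergence for $\rho>\sqrt2\gamma\|A\|^2$. For (1.1) they report convergence in experiments and leave the proof as future work.

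In this paper, we ask what guarantee is possible for (1.1), both for (1.2) and for any fixed-parameter modification of it. The answer is expressed by
$$\chi(A)=\max\{\|A_B^{-1}A\|:\ A_B\text{ is an invertible square matrix formed by columns of }A\},$$
which is exponentially large for Gaussian matrices of proportional dimensions. There are three contributions.

- We prove a lower bound of order $\chi$ for a class of schemes that includes ADMM with relaxation, inertia, smoothing or inner loops of fixed length (Theorem 3.2).
- We give a globally convergent anchored ADMM that attains this order (Theorem 4.3).
- We determine the penalty threshold of plain ADMM for each matrix and $L$-Lipschitz weights: exactly for the joint update, and within $L$ for (1.2) when $\chi(A)\ge2$ (Theorem 4.4).

Section 2 fixes notation and discusses earlier work. Section 3 proves the lower bound, and Section 4 analyzes the algorithms. Section 5 treats Gaussian matrices and binary weights, and Section 6 concludes.

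## 2. The Constrained Lifted $\ell_1$ Model

### 2.1. Definitions and Notations

The matrix $A\in\mathbb R^{m\times n}$ has rank $m\ge1$. Let $P$ be the orthogonal projection onto its row space, $Q=I-P$, and $x^b=\Pi0$, so that $\Pi x=Qx+x^b$. Norms are Euclidean, while $|x|$ and $\odot$ act entrywise. We write $\operatorname{shrink}(z,u)=\operatorname{sign}(z)\odot\max(|z|-u,0)$ and $\Delta a^k=a^k-a^{k-1}$. The spectral radius is denoted by $\operatorname{rad}$.

**Definition 2.1.** The class $\mathcal F_L$ consists of the functions $F(x)=\sum_i\phi_i(|x_i|)$ in which each $\phi_i$ is concave and nondecreasing on $[0,\infty)$ and has an $L$-Lipschitz derivative. The vector with entries $\phi_i'(|x_i|)$ is written $\phi'(|x|)$.

Such an $F$ is Lipschitz and bounded below, and $F+\frac L2\|\cdot\|^2$ is convex. Suppose $g$ is separable, continuous and $\mu$-strongly convex on a closed rectangle $U\subset\mathbb R^n_+$. Then minimizing over $u$ in (1.1) gives $F\in\mathcal F_L$ with $L=1/(\alpha\mu)$, and the weights in (1.2) are $u^k=\phi'(|x^{k-1}|)$. We use this weight rule for every $F\in\mathcal F_L$.

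The main example is $g_2(u)=\frac12\|u\|^2-\|u\|_1$ on $\mathbb R_+^n$, used in [1]. It gives $\phi_i'(t)=\max(1-t/\alpha,0)$ and $L=1/\alpha$.

A feasible $x$ is *stationary* if $\phi'(|x|)\odot\partial\|x\|_1$ meets the row space.

**Definition 2.2.** For $g_2$, a *regular pair* $(x^*,w)$ consists of a feasible $x^*$ and a vector $w$ in the row space such that, for each $i$, either $x_i^*=0$ and $|w_i|<1$, or $0<x^*_i<\alpha$ and $w_i=1-x_i^*/\alpha$.

### 2.2. Connections to Existing Results

Most analyses of nonconvex ADMM require one smooth block [2, 3, 4], and tight parameter ranges are known in that setting [3]. Neither block of (1.2) is smooth.

Without a smooth block, Zhang and Luo [5] use dual error bounds to analyze a smoothed proximal method for polyhedral constraints. Xie, Yang and Li [6] prove local convergence of ADMM and exhibit a two-cycle. The closest work is by Lin, Yang, Chen and Ma [7]. Under subtransversality and level boundedness, they prove convergence with two nonsmooth blocks for all sufficiently large fixed penalties, with a threshold that depends on the instance. Our upper bounds are explicit and uniform in $b$ and the starting point, and they come with matching lower bounds.

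Several tools are borrowed. The number $\chi$ comes from weighted least squares [8, 9]. Conformal decompositions are standard in proximity theory [10]. The local description of Douglas–Rachford iterations by principal angles appears in [11], and polynomial lower bounds for stationary convex methods appear in [12]. Our anchored scheme uses Halpern's anchoring [13] to approximate a proximal point step, in the spirit of [14]. Restarts give a similar square-root gain in linear programming [15].

### 2.3. Properties of the Condition Number

**Lemma 2.3.** *Let $g=g_2$.*

*(i) If $(x^*,w)$ is regular and the columns of $A$ on the support of $x^*$ are independent, then $x^*$ is a strict local minimizer of $F$ on the feasible set.*

*(ii) Let $B$ attain $\chi(A)$. For some $b$ there is a regular pair with support $B$. There is also a unit vector $\xi$ supported on $B$ with $(P\xi)_B=\chi(A)^{-2}\xi_B$.*

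*Proof.* (i) A nonzero $h\in\ker A$ is orthogonal to $w$ and has a nonzero entry outside the support. Hence $F'(x^*;h)=\sum_{x_i^*=0}(|h_i|-w_ih_i)>0$.

(ii) Take $w$ in the row space with $w_B$ a small positive multiple of the all-ones vector. Set $x_i^*=\alpha(1-w_i)$ on $B$, $x_i^*=0$ elsewhere, and $b=Ax^*$. Row operations preserve $\chi(A)$, so we may assume $AA^T=I$. Then $P_{BB}=A_B^TA_B$ has least eigenvalue $\|A_B^{-1}\|^{-2}=\chi(A)^{-2}$. ∎

For $F\in\mathcal F_\varepsilon$, put $H=F+\frac\varepsilon2\|\cdot\|^2$. For $r$ in the row space and $q\in\ker A$, define
$$W(r,q)=\min\{H(x)-\langle q,x\rangle:\ Px=x^b+r\}.$$

**Lemma 2.4.** *If $\kappa\ge\sqrt{\chi(A)^2-1}$, then*
$$|W(r',q)-W(r,q)-W(r',q')+W(r,q')|\le\kappa\|r'-r\|\,\|q'-q\|.$$

*Proof.* Let $x$ and $x'$ attain $W(r,q)$ and $W(r',q')$. Consider the polyhedron of vectors $h$ with $Ph=r'-r$ in which each $h_i$ is zero or has the sign of $x_i'-x_i$. It is pointed and contains $x'-x$. Thus $x'-x$ is a convex combination $h$ of vertices plus a recession direction. In particular, each $h_i$ lies between $0$ and $x_i'-x_i$.

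A vertex $\tilde h$ is supported on some basis $B$, so $\tilde h_B=A_B^{-1}AP\tilde h$. Therefore $\|h\|\le\chi(A)\|r'-r\|$, and $\|Qh\|\le\kappa\|r'-r\|$.

Since $H$ is separable and convex, $H(x+h)+H(x'-h)\le H(x)+H(x')$. Using $x+h$ and $x'-h$ as competitors gives
$$W(r',q)+W(r,q')\le W(r,q)+W(r',q')+\langle q'-q,Qh\rangle.$$
Exchanging $q$ and $q'$ gives the other sign. ∎

## 3. A Lower Bound for Fixed-Parameter Schemes

In this section $g=g_2$.

**Definition 3.1.** A *fixed-parameter scheme* stores finitely many vectors in $\mathbb R^n$, each labelled a signal or a weight. One iteration is a finite list of the following operations, and the list does not depend on $A$ or $b$:

- a linear combination, with constant real coefficients, of signals or of weights;
- a weight update $x\mapsto\phi'(|x|)$, which takes a signal to a weight;
- $\operatorname{shrink}(z,cu)$ for a signal $z$, a weight $u$ and a constant $c>0$;
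- the proximal map of $cF$ at a signal $z$, with $0<c<\alpha$;
- the projection $\Pi$ of a signal.

The last three operations return signals. Let $N\ge1$ be the number of projections per iteration. The scheme is *consistent* if every regular pair $(x^*,w)$ has a fixed point at which all weight updates receive $x^*$, and all shrinkage and proximal steps receive $z=x^*+cw$, with $u=\phi'(|x^*|)$.

The coefficients may be tuned to $\alpha$ and to an upper bound on $\chi(A)$. Iteration (1.2) is a consistent scheme. So are its usual variants with relaxation, inertia, other dual steps, proximal or smoothing terms, damped weights, periodic penalties, or a fixed number of inner steps.

Near the fixed point of a regular pair, the iteration is easy to describe. In a coordinate with $x_i^*>0$, the three nonlinear operations act on perturbations by
$$x\mapsto-x/\alpha,\qquad (z,u)\mapsto z-cu,\qquad z\mapsto z/(1-c/\alpha).$$
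In a coordinate with $x_i^*=0$, shrinkage and proximal steps return zero. The weights in such coordinates affect no signal, and we discard them. The remaining iteration is affine, and its linear part $J$ depends only on $P$ and the support. The scheme *repels* the pair if $\operatorname{rad}J>1$.

For $0<\lambda<1$, take $A=(\sqrt\lambda,\sqrt{1-\lambda})$ and a regular pair with support $\{1\}$. It is a strict local minimizer, and
$$\chi(A)^{-2}=\min(\lambda,1-\lambda),\qquad P=\begin{pmatrix}\lambda&\lambda'\\ \lambda'&1-\lambda\end{pmatrix},\quad\lambda'=\sqrt{\lambda(1-\lambda)}.\tag{3.1}$$
Call its linear part $J(\lambda)$. The scheme is *$\chi$-stable* if $\operatorname{rad}J(\lambda)\le1$ on $[\chi^{-2},1-\chi^{-2}]$. A scheme that repels no strict local minimizer of any problem with $\chi(A)\le\chi$ is therefore $\chi$-stable.

We measure speed at the *test point*
$$A=(1,1),\qquad b=\alpha,\qquad x^*=(\alpha/2,\alpha/2),\qquad w=(1/2,1/2).$$
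It is a strict local maximizer on the feasible line, and $\chi(A)=\sqrt2$. Both coordinates behave alike, so $J=J_0\otimes Q+J_1\otimes P$. Here $J_0$ and $J_1$ are the linear parts for one positive coordinate with $P$ replaced by $0$ and $1$. For (1.2), $\operatorname{rad}J_0=1+1/(\alpha\rho)$.

**Theorem 3.2 (Conditioning barrier).** *Consider a consistent fixed-parameter scheme.*

*(i) Let $\chi>\sqrt2$ and $\kappa=\sqrt{\chi^2-1}$. If the scheme is $\chi$-stable, then at the test point*
$$\operatorname{rad}J\le\Big(\frac{\kappa+1}{\kappa-1}\Big)^N.$$
*Hence, as $\delta\to0$, every run started at distance $\delta$ from that fixed point uses at least $(1-o(1))\frac{\kappa-1}2\log\frac1\delta$ projections before it leaves a fixed neighbourhood.*

*(ii) If $\operatorname{rad}J_0>1$, there is a $\chi_0$ with the following property. For every matrix with $\chi(A)\ge\chi_0$, of any size, the scheme repels a strict local minimizer for some $b$.*

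*Proof.* (i) The entries of $J(\lambda)$ are polynomials of degree at most $N$ in $(\lambda,\lambda')$. These polynomials also define $J(0)$ and $J(1)$. Changing the sign of the second coordinate in all stored vectors is a similarity that replaces $\lambda'$ by $-\lambda'$. Thus $\operatorname{tr}J(\lambda)^k$ is even in $\lambda'$. Since $\lambda'^2=\lambda(1-\lambda)$, it is a polynomial in $\lambda$ of degree at most $Nk$.

By stability, this polynomial is bounded on $[\chi^{-2},1-\chi^{-2}]$ by the order $M$ of the matrix. The affine map from this interval onto $[-1,1]$ sends $0$ and $1$ to $\mp(\kappa^2+1)/(\kappa^2-1)$. The extremal property of the Chebyshev polynomial $T_{Nk}$ gives, for $\lambda\in\{0,1\}$,
$$|\operatorname{tr}J(\lambda)^k|\le M\,T_{Nk}\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big)\le M\Big(\frac{\kappa+1}{\kappa-1}\Big)^{Nk}.$$
Every square matrix satisfies $\operatorname{rad}J=\limsup_k|\operatorname{tr}J^k|^{1/k}$. At $\lambda=0,1$ the matrix $P$ is diagonal, so $J_0$ and $J_1$ are diagonal blocks of $J(0)$ and $J(1)$. This proves the spectral bound. The escape time follows from Gelfand's formula and $\log\frac{\kappa+1}{\kappa-1}\le\frac2{\kappa-1}$.

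(ii) By continuity, $\operatorname{rad}J(\lambda)>1$ for all small $\lambda$. Take the pair and the vector $\xi$ of Lemma 2.3, with $\lambda=\chi(A)^{-2}$. The unit vector $\xi'=(P\xi-\lambda\xi)/\lambda'$ is supported outside $B$. The span of $\xi$ and $\xi'$ is invariant under $P$, which acts on it by (3.1). Hence $J$ has an invariant subspace on which it equals $J(\lambda)$. ∎

## 4. Numerical Algorithms and Convergence Analysis

In the convergence proofs we divide $F$ and the dual variable by $\rho$. Thus $\rho=1$, and $F\in\mathcal F_\varepsilon$ for every $\varepsilon$ that is at least the original ratio $L/\rho$.

Sums run over $5\le k\le K$. We write $[a,a']=\sum\langle a^k,a'^k\rangle$ and $[a]=[a,a]^{1/2}$. The notation $X\lesssim Y$ means $X\le Y+O(1)$, with an **additive** constant independent of $K$.

### 4.1. Two Estimates

The first estimate replaces the smoothness used in [1]. Denote the Fenchel gap of $H$ by
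$$\operatorname{gap}(x,t)=H(x)-\langle t,x\rangle-\min_z\,(H(z)-\langle t,z\rangle).$$

**Lemma 4.1.** *Let $\kappa\ge\sqrt{\chi(A)^2-1}$ and $\operatorname{gap}(\bar x^k,t^k)\le\gamma_k$. Put $\bar r^k=P\bar x^k-x^b$, $p^k=Pt^k$ and $q^k=Qt^k$, and suppose $\bar r$ and $p$ are bounded. Then for every sequence $j^k\in\ker A$,*
$$-[\Delta p,\bar r]\lesssim\sum\gamma_k+\kappa\sum\big(\|\Delta\bar r^{k+1}\|\|j^k\|+\|\bar r^k\|\|\Delta q^k-\Delta j^k\|\big),\tag{4.1}$$
*with a constant that does not depend on $j$.*

*Proof.* Let $V(r,q)=W(r,q)-W(0,q)$. We have
$$W(r,q)=\tfrac\varepsilon2\|x^b+r\|^2+\min_{z\in\ker A}\big(F(z+x^b+r)+\tfrac\varepsilon2\|z\|^2-\langle q,z\rangle\big).$$
As $F$ is Lipschitz, $V$ is bounded for bounded $r$, uniformly in $q$.

Testing the gap at a point that attains $W(\bar r^{k+1},q^k)$ gives
$$\langle p^k,\Delta\bar r^{k+1}\rangle\le\gamma_k+V(\bar r^{k+1},q^k)-V(\bar r^k,q^k).$$
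Put $\bar q=q-j$. By Lemma 2.4, replacing $q^k$ by $\bar q^k$ on the right costs at most $\kappa\|\Delta\bar r^{k+1}\|\|j^k\|$. Replacing $V(\bar r^k,\bar q^k)$ by $V(\bar r^k,\bar q^{k-1})$ then costs at most $\kappa\|\bar r^k\|\|\Delta\bar q^k\|$. The values of $V$ now telescope. Summation by parts on the left gives (4.1). ∎

The second estimate accounts for the lag in the weights.

**Lemma 4.2.** *Suppose $u^k=\phi'(|x^{k-1}|)$, $s^k\in u^k\odot\partial\|x^k\|_1$, and $\Delta x$ is bounded. There are numbers $0\le\gamma_k\le\frac\varepsilon2\|\Delta x^k\|^2$, with sum $\Gamma$, such that*
$$\operatorname{gap}(x^k,s^k+\varepsilon x^{k-1})\le\gamma_k,\qquad
\tfrac\varepsilon2[\Delta x]^2-\Gamma\lesssim[s,\Delta x],\qquad
-[\Delta s,\Delta x]\lesssim\varepsilon[\Delta x]^2-\Gamma.$$

*Proof.* Let $f_k(x)=F(x^{k-1})+\langle u^k,|x|-|x^{k-1}|\rangle$. Then $s^k\in\partial f_k(x^k)$ and
$$F\le f_k\le F+\tfrac\varepsilon2\|\cdot-x^{k-1}\|^2.$$
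Put $\mu_k=f_k(x^k)-F(x^k)$ and $\gamma_k=\frac\varepsilon2\|\Delta x^k\|^2-\mu_k$. The gap bound follows from
$$F(z)+\tfrac\varepsilon2\|z-x^{k-1}\|^2\ge f_k(x^k)+\langle s^k,z-x^k\rangle.$$
Taking $z=x^{k-1}$ gives $F(x^k)-F(x^{k-1})+\mu_k\le\langle s^k,\Delta x^k\rangle$. Summing proves the second claim.

Each $\phi_i'$ is monotone and $\varepsilon$-Lipschitz, so integrating it between $|x_i^{k-1}|$ and $|x_i^k|$ gives $\mu_k\ge\|\Delta u^{k+1}\|^2/(2\varepsilon)$. Monotonicity of $\partial|\cdot|$ then yields
$$-\langle\Delta s^{k+1},\Delta x^{k+1}\rangle\le\|\Delta u^{k+1}\|\|\Delta x^{k+1}\|\le\mu_k+\tfrac\varepsilon2\|\Delta x^{k+1}\|^2.$$
Summing proves the third claim. ∎

### 4.2. An Anchored ADMM That Attains the Barrier

In the variable $z=y-v/\rho$, one ADMM step with weights $u$ is
$$T_uz=z+\Pi(2x-z)-x,\qquad x=\operatorname{shrink}(z,u/\rho).$$
Given $\chi\ge1$, let $\tau=30\chi$ and $N=\lceil4(\tau+1)\rceil$. One iteration of the anchored ADMM is
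$$\begin{aligned}
&u^k=\phi'(|x^{k-1}|),\qquad z_0=z^{k-1},\qquad z_{i+1}=\frac{z_0+\tau T_{u^k}z_i}{1+\tau}\quad(0\le i<N),\\
&z^k=z_N,\qquad x^k=\operatorname{shrink}(z^k,u^k/\rho).
\end{aligned}\tag{4.2}$$

**Theorem 4.3 (Attainment).**

*(i) Let $F\in\mathcal F_L$, $\chi(A)\le\chi$ and $\rho\ge900L\chi$. For every $b$ and every start, (4.2) satisfies $\sum_k\|T_{u^k}z^k-z^k\|^2<\infty$, and every limit point of $x^k$ is stationary.*

*(ii) For $g_2$, $\chi>\sqrt2$ and $\rho=900\chi/\alpha$, iteration (4.2) is a consistent, $\chi$-stable fixed-parameter scheme with $N\le120\chi+5$ and $\operatorname{rad}J_0\ge1.03$.*

Together with Theorem 3.2, this shows that the best growth factor per projection among $\chi$-stable schemes is $1+\Theta(1/\chi)$ as $\chi\to\infty$.

*Proof.* (i) Put $\nu=1/30$ and $\varepsilon=\nu/\tau$, and note that $1/\tau\le\nu$. Define
$$s^k=z^k-x^k,\quad y^k=\Pi x^k,\quad r^k=x^k-y^k,\quad v^k=-Ps^k,\quad d^k=-Qs^k.$$
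The residual is $\eta^k:=T_{u^k}z^k-z^k=d^k-r^k$, and $y^k-v^k=z^k+\eta^k$.

The Douglas–Rachford map $T_u$ is nonexpansive, and $\|T_uz-T_{u'}z\|\le\|u-u'\|$. The inner iteration therefore contracts by $\theta=\tau/(1+\tau)$, and $\theta^N\le e^{-4}<\nu$. Comparing $z_{N+1}-z_N$ with $z_1-z_0$ gives
$$\|\tau\eta^k-\Delta z^k\|\le\nu\tau(\|\eta^{k-1}\|+\|\Delta u^k\|).$$
Consequently there are vectors $e^k$ with
$$\Delta y=\tau(d+Qe),\qquad\Delta v=\tau(r-Pe),\qquad\|e^k\|\le\nu(\|\eta^k\|+2\|\eta^{k-1}\|+\|\Delta u^k\|).\tag{4.3}$$

The weights are bounded, hence so are $s$, $v$ and $d$. By (4.3), $(1-\nu)\|r^k\|\le2\nu\|r^{k-1}\|+O(1)$. Thus $r$ and $\Delta x=\Delta y+\Delta r$ are bounded.

Let $E^2=[d]^2+[r]^2+C$, where the constant $C$ is large enough to absorb the initial terms created by index shifts. Using $\|\Delta u^k\|\le\varepsilon\|\Delta x^{k-1}\|$, we get
$$[e]\le3\nu E+\nu\varepsilon([\Delta x]+E),\qquad[\Delta x]\le\tau(E+[e])+2E.$$
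It follows that $[e]\le4\nu E$ and $[\Delta x]+E\le2\tau E$.

Apply (4.1) to $\bar x^k=x^k$ and $t^k=s^k+\varepsilon x^{k-1}$, with $j=0$ and $\kappa=\chi=\nu\tau$. Here
$$\Delta p^k=-\Delta v^k+\varepsilon P\Delta x^{k-1},\qquad\Delta q^k=-\Delta d^k+\varepsilon Q\Delta x^{k-1}.$$
Hence $-[\Delta p,r]\ge\tau[r]^2-5\nu\tau E^2$ and $[\Delta q]\le3E$. Lemma 4.2 gives $\Gamma\le2\nu\tau E^2$. We obtain $[r]^2\lesssim10\nu E^2$.

Lemma 4.2, summation by parts and (4.3) also give
$$0\lesssim[s,\Delta x]=-[d,\Delta y]-[v,\Delta r]\lesssim\tau([r]^2-[d]^2+8\nu E^2).$$
Therefore $E^2\lesssim28\nu E^2$, and $E$ is bounded in $K$.

Now $r^k$, $d^k$ and $\Delta x^k$ tend to zero. Passing to the limit along a subsequence in $s^k\in\phi'(|x^{k-1}|)\odot\partial\|x^k\|_1$ proves stationarity.

(ii) The fixed point is $z=x^*+w/\rho$, $x=x^*$. In the variables $(z,x)$,
$$J_0=\begin{pmatrix}1&c\\1&c+\varepsilon\end{pmatrix},\qquad c=\tau\varepsilon(1-\theta^N)>0.03.$$
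Its entries are positive and its row sums are at least $1+c$, so $\operatorname{rad}J_0\ge1+c$.

For stability, fix $\lambda\in[\chi^{-2},1-\chi^{-2}]$. By varying $\alpha$, regard $J(\lambda)$ as a continuous function of $1/(\alpha\rho)\in[0,\nu/\tau]$. At the value $0$ the weights are frozen, and the linear part of $T_u$ is $\sqrt{1-\lambda}$ times a rotation. The update of $z$ is a convex combination of its powers, with positive weight on the positive powers. Hence $\operatorname{rad}J(\lambda)<1$ there.

At a positive value, an eigenvalue of modulus one would give an orbit that stays arbitrarily close to the fixed point without converging to it. On this orbit $x_2^k=0$. By (i), $r^k\to0$ forces $x^k\to x^*$, and then $d^k\to0$ forces $z^k$ to converge to its fixed value. This is a contradiction. No eigenvalue meets the unit circle, so $\operatorname{rad}J(\lambda)<1$ throughout. ∎

### 4.3. The Exact Threshold of Plain ADMM

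The *joint* ADMM minimizes the augmented Lagrangian over $(u,x)$ together. It is the usual two-block ADMM for $F$. For $\rho>L$, it is (1.2) with $u^k=\phi'(|x^k|)$.

For either method, put $r^k=x^k-y^k$ and $d^k=\Delta y^k$. Following [1], we say that a run *converges* if $r^k\to0$ and $d^k\to0$. The *threshold* is the infimum of all $\rho_0$ such that every run converges, for all $\rho>\rho_0$, all $F\in\mathcal F_L$, all $b$ and all starts.

**Theorem 4.4 (Penalty threshold).** *For every $A$, with $\chi=\chi(A)$, the thresholds of the joint ADMM and of (1.2) satisfy*
$$\rho_{\rm joint}=L\max(\chi^2,2),\qquad L\chi^2\le\rho_{\rm LL1}\le L\,(\max(\chi^2,4)+1).$$
*Above the stated upper bounds, $r$ and $d$ are square summable and all limit points of $x^k$ are stationary. The lower bounds already hold for $g_2$ with $\alpha=1/L$.*

*Proof.* **Lower bounds.** Here we keep the original scaling. Let $\xi\ne0$ be supported on a set $S$, with $(P\xi)_S=\lambda\xi_S$ and $\lambda>0$. Let $x^*$ be feasible and let $w$ lie in the row space. For any real sequence $c_k$, the vectors
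$$x^k=x^*+\Delta c_k\,\xi,\qquad y^k=x^*+\Delta c_k\,Q\xi,\qquad v^k=-w+\rho c_kP\xi\tag{4.4}$$
satisfy the $y$- and $v$-updates. They satisfy the $x$-update exactly when
$$w-\rho(c_kP\xi+\Delta^2c_k\,Q\xi)\in u^k\odot\partial\|x^k\|_1.\tag{4.5}$$

For a regular pair with support $S$ and uniformly small $c_k$, condition (4.5) holds outside $S$. On $S$ it reads
$$\lambda c_k+(1-\lambda)\Delta^2c_k=\frac L\rho\cdot\begin{cases}\Delta c_{k-1}&\text{for (1.2)},\\ \Delta c_k&\text{for the joint update.}\end{cases}$$
Use Lemma 2.3 with $\lambda=\chi^{-2}$ and $\rho=L\chi^2$. A small multiple of $\cos k\vartheta$ solves the first recurrence if $2\cos\vartheta=2-\lambda$. When $\chi^2\ge2$, it solves the second if $2\cos\vartheta=2-\lambda/(1-\lambda)$. In both cases $r^k=\Delta c_kP\xi$ does not tend to zero.

For the joint update at $\rho=2L$, take a nonzero $\xi=w$ in the row space with $\|w\|_\infty<1$. Put $x_i^*=\alpha(1-|w_i|)\operatorname{sign}w_i$. The same calculation applies with $\lambda=1$, and a small multiple of $(-1)^k$ is a solution.

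**Common identities.** Return to $\rho=1$. After the first step, $y^k$ is feasible and $v^k$ lies in the row space. Hence $r^k=\Delta v^k=Px^k-x^b$ and $d^k\in\ker A$. Moreover,
$$s^k:=-v^k-d^k\in u^k\odot\partial\|x^k\|_1,\qquad\Delta x=d+\Delta r,\qquad\Delta s=-r-\Delta d.$$
Since $s$ is bounded, so are $v$, $d$, $r$ and $\Delta x$. Write
$$D=[d]^2,\quad R=[r]^2,\quad D'=[\Delta d]^2,\quad R'=[\Delta r]^2.$$
Then $[\Delta x]^2=D+R'$, and summation by parts gives
$$-[\Delta s,\Delta x]=\tfrac12(D'+R')+O(1),\qquad[s,\Delta x]=R-D-\tfrac12R'+O(1).\tag{4.6}$$
It suffices to bound $D$ and $R$, since stationarity then follows as in Theorem 4.3.

**Optimizing (4.1).** For a bounded sequence $a$, let $a_K\in\ell^2(\mathbb Z)$ be its truncation to the summation range. The operator $\kappa^2\Delta^*\Delta$ has Fourier multiplier $\omega\in[0,4\kappa^2]$. For $f$ smooth on this interval, put
$$\{f(\omega)\}_a=\langle a_K,f(\kappa^2\Delta^*\Delta)a_K\rangle.$$
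This quantity is monotone in $f$, and
$$\{f\}_{(c_0+c_1\Delta)a}=\{f\cdot(c_0^2+c_1(c_0+c_1)\omega/\kappa^2)\}_a+O(1).\tag{4.7}$$
Indeed, truncation and filtering commute up to two bounded entries, and $f(\kappa^2\Delta^*\Delta)$ has a summable convolution kernel.

For $0<\beta<1$, choose
$$h=(1-\beta+\beta\kappa^2\Delta^*\Delta)^{-1}(\Delta q)_K,\qquad j=\beta\kappa^2\Delta^*h.$$
Then $\Delta q-\Delta j=(1-\beta)h$ on the summation range. Applying $2ab\le a^2+b^2$ to both products in (4.1) gives
$$-2[\Delta p,\bar r]\lesssim2\sum\gamma_k+\{1-\beta+\beta\omega\}_{\bar r}+\Big\{\frac{\kappa^2}{1-\beta+\beta\omega}\Big\}_{\Delta q}.\tag{4.8}$$

**Upper bound for (1.2).** Let $\varepsilon$ be the original ratio $L/\rho$, and put $\kappa^2=1/\varepsilon-2$. Then $\varepsilon\le1/5$ and $\kappa^2\ge\chi^2-1$. Lemma 4.2 and (4.6) give
$$D'+(1-2\varepsilon)R'+2\Gamma\lesssim2\varepsilon D,\qquad(1+\tfrac\varepsilon2)D+\tfrac{1+\varepsilon}2R'-\Gamma\lesssim R.\tag{4.9}$$

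Use (4.8) with $\beta=\frac12$, $\bar x^k=x^k$ and $t^k=s^k+\varepsilon x^{k-1}$. We have $\Delta p^k=-r^k+\varepsilon\Delta r^{k-1}$. Writing $r^k=r^{k-1}+\Delta r^k$ shows that $\sum\langle\Delta r^{k-1},r^k\rangle\lesssim\frac32R'$. Also $\Delta q=(\varepsilon-(1+\varepsilon)\Delta)d$, and $4\omega\le(1+\omega)^2$ implies
$$\frac{4(\kappa^2\varepsilon^2+(1+\varepsilon)\omega)}{1+\omega}\le1+4\varepsilon-6\varepsilon^2+(1+2\varepsilon^2)\omega.$$
Thus (4.7) and (4.8) yield
$$3R\lesssim4\Gamma+(\kappa^2+6\varepsilon)R'+(1+4\varepsilon-6\varepsilon^2)D+(\kappa^2+2\varepsilon)D'.$$
Eliminating $R$ by the second inequality of (4.9), we get
$$(2-\tfrac52\varepsilon+6\varepsilon^2)D\lesssim7\Gamma+(\kappa^2-\tfrac32+\tfrac92\varepsilon)R'+(\kappa^2+2\varepsilon)D'.$$

Let $\Lambda=\kappa^2+\frac12+3\varepsilon\ge\frac72$. Since $\Lambda(1-2\varepsilon)=\kappa^2-\frac32+6\varepsilon-6\varepsilon^2$, the right side is at most
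$$\Lambda\big(D'+(1-2\varepsilon)R'+2\Gamma\big)\lesssim2\varepsilon\Lambda D=(2-3\varepsilon+6\varepsilon^2)D.$$
Hence $\frac\varepsilon2D\lesssim0$. Now (4.9) bounds $D'$, $R'$ and $\Gamma$, and the estimate for $3R$ bounds $R$.

**Upper bound for the joint update.** Let $\varepsilon_0$ be the original ratio $L/\rho$. Choose $\varepsilon_0<\varepsilon<1/\max(\chi^2,2)$ and put $\kappa^2=1/\varepsilon-1$. Define
$$\mathcal A=\kappa^2\big(2\varepsilon D-D'-(1-2\varepsilon)R'\big),\qquad\mathcal B=R-(1-\tfrac\varepsilon2)D-\tfrac{1-\varepsilon}2R'.$$
Weak convexity gives $-[\Delta s,\Delta x]\le\varepsilon_0[\Delta x]^2$. By (4.6),
$$2\kappa^2(\varepsilon-\varepsilon_0)(D+R')\lesssim\mathcal A.\tag{4.10}$$

The vector $t^k=s^k+\varepsilon x^k$ lies in $\partial H(x^k)$. Hence
$$G_k:=\operatorname{gap}(x^{k-1},t^k)=F(x^{k-1})-F(x^k)+\langle s^k,\Delta x^k\rangle+\tfrac\varepsilon2\|\Delta x^k\|^2,$$
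and (4.6) gives $0\le\sum G_k\lesssim\mathcal B$.

We apply (4.8) at the interpolated points $\bar x^k=(1-\varepsilon)x^k+\varepsilon x^{k-1}$. By convexity, $\operatorname{gap}(\bar x^k,t^k)\le\varepsilon G_k$. Moreover, $-\Delta p=\bar r=(1-\varepsilon\Delta)r$ and $\Delta q=(\varepsilon-\Delta)d$. With (4.7), this gives
$$\{(1+\beta-\beta\omega)(1-\varepsilon^2\omega)\}_r\lesssim2\varepsilon\mathcal B+\Big\{\frac{(1-\varepsilon)(\varepsilon+\omega)}{1-\beta+\beta\omega}\Big\}_d.$$
Choose
$$\sigma=\frac{(1-2\varepsilon)(2-\varepsilon)}{4-5\varepsilon},\qquad\beta=\frac\sigma{1-\varepsilon^2}\in(0,\tfrac12].$$
The function on the left is convex in $\omega$, and the function on the right is concave. Both equal $1-\varepsilon^2$ at $\omega=1$. Replacing them by their tangents there gives
$$(1-\varepsilon^2)(R-D)-(\sigma+\varepsilon^2)(\kappa^2R'-R)-(1-\varepsilon-\sigma)(\kappa^2D'-D)\lesssim2\varepsilon\mathcal B.$$

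By the choice of $\sigma$, the left side equals $(1-\varepsilon-\sigma)\mathcal A+(1+\sigma)\mathcal B$. Therefore
$$(1-\varepsilon-\sigma)\mathcal A+(1+\sigma-2\varepsilon)\mathcal B\lesssim0.$$
Both coefficients are positive, and $\mathcal A$ and $\mathcal B$ are bounded below. So both are bounded. Then (4.10) bounds $D$ and $R'$, and the definition of $\mathcal B$ bounds $R$. ∎

## 5. Examples

### 5.1. Gaussian Matrices

Let $A$ have independent standard Gaussian entries, with $n/m\to a>1$, and put $c_a=a^a/(a-1)^{a-1}$. Shmalo [16, Theorem 1.1] proves that the least singular value over all $m\times m$ submatrices is $c_a^{-m+o(m)}$ in probability. The singular values of $A$ itself are of order $\sqrt m$. Hence $\chi(A)=c_a^{m+o(m)}$, and Theorems 3.2 and 4.4 give the following.

**Corollary 5.1.** *For these matrices, both ADMM thresholds equal $Lc_a^{2m+o(m)}$ in probability. For $g_2$, any given consistent fixed-parameter scheme with $\operatorname{rad}J_0>1$ repels a strict local minimizer for some $b$, with probability tending to one.*

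### 5.2. Binary Weights

The other lifting function tested in [1] is $g_1(u)=-\frac12\|u\|^2$ on $[0,1]^n$. Its weight is $1$ if $|x_i|<\alpha/2$ and $0$ if $|x_i|>\alpha/2$. These weights are not Lipschitz, and no finite threshold need exist.

**Proposition 5.2.** *Let $g=g_1$, $A=(2,1)$ and $b=\alpha$. For every $\rho\ge3/\alpha$, iteration (1.2) has an attracting cycle of period six.*

*Proof.* Use (4.4) with $x^*=(\alpha/2,0)$, $\xi=(1,0)$, $\lambda=4/5$, $w=(1/2,1/4)$, and
$$(c_1,c_2,c_3)=-\frac5{208\rho}(15,33,31),\qquad c_{k+3}=-c_k.$$
Then $(\Delta c_0,\Delta c_1,\Delta c_2)=-\frac5{208\rho}(2,46,18)$, and $x_1^k>0$ for all $k$. For $k=1,\dots,6$, the weights $u_1^k$ are therefore $1,1,1,0,0,0$, while $u_2^k=1$.

The left side of (4.5) has first entries $1,1,1,0,0,0$ and second entries $\frac1{104}(-3,87,77,55,-35,-25)$. So (4.5) holds.

All threshold comparisons are strict, so nearby runs have the same weights and supports. After the initial steps they have the form (4.4), and the perturbation $\tilde c_k$ satisfies $5\tilde c_k-2\tilde c_{k-1}+\tilde c_{k-2}=0$. Both characteristic roots have modulus $1/\sqrt5$. ∎

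## 6. Concluding Remarks

For separable lifts with Lipschitz weights, the convergence theorem of [1] extends to the constrained model at a penalty of essentially $L\chi(A)^2$. Anchoring reduces the dependence from $\chi^2$ to $\chi$. Measured by the escape rate at the test point, no consistent $\chi$-stable fixed-parameter scheme improves on this order.

These are worst-case statements, so they do not conflict with the experiments in [1]. They do not cover the decreasing sequence of $\alpha$ used there, or schemes that adapt their parameters during a run. We have not proved convergence of the whole sequence $x^k$. It also remains open whether $\rho_{\rm LL1}$ equals $L\chi(A)^2$ exactly.
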